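# One Bandwidth of Noise Makes Kernelized Attention Almost Linear

Claude

*Autonomous unpublished manuscript*

## Abstract

Skyformer approximates Gaussian-kernel attention at a cost per token governed by a statistical dimension, which can be as large as the sequence length $n$. We remove every assumption on the queries and keys by making two changes to the model. Each query receives Gaussian noise, and each query competes with the keys for its own attention, as it does under Skyformer's symmetrization. If the noise is at least the kernel bandwidth, the resulting softmax attention can be computed to any accuracy $n^{-o(1)}$ in time $p\,n^{o(1)}$ per token. This holds at every temperature, in every head dimension $p$, and with or without a causal mask. For noise of $\sigma$ bandwidths, the same query time is achieved with memory exponent $\max(1,\sigma^{-2})$. We prove that this exponent is optimal among averaging tables with key-independent read addresses. At the critical value $\sigma=1$, the symmetrized layer also has a Lipschitz constant independent of $n$, of $p$, and of the query and key norms.

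## 1 Introduction

Exact attention on $n$ tokens takes quadratic time. Chen, Zeng, Ji and Yang (2021) sought a replacement that is fast, stable, and supported by an error guarantee. Their Skyformer substitutes a Gaussian kernel for softmax, completes the query–key matrix to a positive semidefinite (PSD) matrix, and applies the Nyström method. Their theorem uses at least $d_{stat}$ landmarks, where $d_{stat}$ is the statistical dimension of the completion. They note that training may invalidate the classical bounds on $d_{stat}$, and they leave the resulting complexity open.

This concern is justified. If $n$ well-separated queries each match one key, then $d_{stat}=\Omega(n)$. Later almost-linear guarantees for softmax and Gaussian attention also restrict the input, through its norms, its dimension or its spectrum. Without restrictions, softmax attention needs $n^{2-o(1)}$ time under the Strong Exponential Time Hypothesis (SETH).

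Stability depends on the input in a similar way. Dot-product attention is not globally Lipschitz (Kim et al., 2021), and its local Lipschitz constant can grow like $\sqrt n$ (Castin et al., 2024).

We address both problems by combining symmetrization with noise. Symmetrization places each query in its own softmax denominator. Noise lets the algorithm choose where to evaluate attention, provided that the chosen point has the correct Gaussian law. We build this point along a path in a random tree. Given the endpoint, the log-likelihood ratio of a key to the query is nearly linear along the path. A key can therefore make local decisions in the tree and still reach each endpoint with the probability that importance sampling requires.

Our contributions are as follows.

(1) We compute **Smoothed Kernelized Attention** in almost-linear time for arbitrary queries and keys, whenever the noise is at least one bandwidth. For any smaller fixed positive noise level, we obtain polynomial memory and subpolynomial query time (Theorem 2).

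(2) We prove that the memory exponent $\max(1,\sigma^{-2})$ is optimal in a model containing our method, positive random features and hash-bucket averaging (Theorem 3). In this model, one bandwidth is the exact threshold for almost-linear cost.

(3) At the threshold, the symmetrized layer is $2$-Lipschitz in the queries and keys, for values in the unit ball (Theorem 1). Its output in spectral norm and its gradients can be approximated in almost-linear time (Corollary 1).

## 2 Related Work

For logarithmic head dimension, Alman and Song (2023) give an almost-linear softmax algorithm for entries $o(\sqrt{\log n})$, together with a conditional lower bound at that threshold. Haverbeck et al. (2026) prove further hardness results. Gupta et al. (2025) allow arbitrary temperature in constant dimension. KDEformer (Zandieh et al., 2023) and WildCat (Schröder and Mackey, 2026) have costs that depend on the spectrum or on the norms.

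For the Gaussian kernel, hashing-based density estimation (Charikar and Siminelakis, 2017; Charikar et al., 2020) yields $n^{1.173+o(1)}$-time products with nonnegative vectors (Backurs et al., 2021; Shah et al., 2025). Indyk et al. (2025) handle signed vectors in time $\tilde O(n^{1.89})$ under a sparsity assumption. Drawing a noisy query and then calling these methods does not solve our problem, because the kernel values at that query can be exponentially small in $p$.

Other kernels can be easier. Polynomially decaying kernels admit almost-linear algorithms (Alman et al., 2020), and Zeng et al. (2021) define attention directly through hash collisions. Our model keeps the softmax form and Gaussian tails. Its ingredients are known: Berthet et al. (2020) smooth a choice rule by noise, and our symmetrized matrix has the form of an anchor graph (Liu et al., 2010) or bi-stochastic kernel (Coifman and Hirn, 2013).

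The closest techniques come from channel simulation and similarity search. Our query rule is the Poisson functional representation of Li and El Gamal (2018), whose collision properties were studied by Li and Anantharam (2021). Theis et al. (2022) simulate Gaussian channels progressively along a diffusion. Branching filters appear in Christiani and Pagh (2017) and Andoni et al. (2017), and Charikar et al. (2020) implement importance sampling by hashing. Our lower bound follows the hypercontractive method of Panigrahy et al. (2010) and Andoni et al. (2017). What is new here is the resulting attention algorithm and its exact dependence on the noise level.

## 3 Preliminaries and notations

### 3.1 Revisiting kernelized attention

Let $Q,K,V\in\mathbb R^{n\times p}$ have rows $q_i,k_j,v_j$. We absorb the bandwidth into $Q$ and $K$ and write $\kappa(x,y)=e^{-\|x-y\|^2/2}$. Changing the temperature amounts to rescaling these rows, whose norms we leave unrestricted. A *token* is a query or a key.

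Kernelized attention is $\kappa(Q,K)V$. Its completion is $\kappa(X,X)$, where $X$ stacks $Q$ above $K$.

We count arithmetic operations on real numbers. Elementary functions, floors and draws from standard distributions have unit cost. Throughout, $n$ is sufficiently large.

### 3.2 Poisson landmarks

Consider a unit-rate Poisson process on $\mathbb R^p\times(0,\infty)$ and a positive probability density $f$. Call $u=t/f(g)$ the *height* of the point $(g,t)$ relative to $f$. The pairs $(g,u)$ form a Poisson process with intensity $f(g)\,dg\,du$. We use two standard consequences (Last and Penrose, 2017).

- **(P1)** The lowest point has $g\sim f$ and $u\sim\mathrm{Exp}(1)$, independently.
- **(P2)** For $\psi\ge0$, we have $\mathbb E\sum\psi(g,u)=\iint\psi(g,u)f(g)\,dg\,du$.

### 3.3 Approximation evaluation

Our main criterion is Euclidean error at most $\varepsilon$ in every output row, when all values have norm at most one. We also derive a spectral-norm guarantee for the entire output. For $1/n\le\varepsilon\le1/2$, the symbol $\Xi$ denotes a quantity of size
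$$
\Xi=\exp\!\Big(O\big((\log n)^{3/4}\,(\log(\varepsilon^{-1}\log n))^{1/4}\big)\Big).
$$
Thus $\Xi=n^{o(1)}$ whenever $\varepsilon=n^{-o(1)}$.

## 4 Method

### 4.1 Smoothed Kernelized Attention

For a noise level $\sigma\ge0$, define
$$
\mathrm{Att}_\sigma(q)=\mathbb E_{z\sim N(q,\sigma^2I)}\,o(z),\qquad
o(z)=\frac{\sum_j\kappa(z,k_j)v_j}{\theta\,\kappa(z,q)+\sum_j\kappa(z,k_j)}. \tag{1}
$$
We take $\theta=1$, and we also allow $\theta=0$ when $q$ is itself one of the keys. If all tokens have the same norm, $o(z)$ is ordinary softmax attention with logits $\langle z,k_j\rangle$. The term $\theta=1$ then adds one key, equal to $q$, with value zero. Tied attention needs no additional key.

The *symmetrized* model takes $\sigma=1$ and $\theta=0$, and uses all rows $x_i$ of $X$ as keys. Let $\varphi_i$ be the density of $N(x_i,I)$. The attention matrix is
$$
\bar P_{ij}=\int\frac{\varphi_i(z)\varphi_j(z)}{\sum_l\varphi_l(z)}\,dz. \tag{2}
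$$
Without its denominator, (2) is a constant multiple of a Gaussian kernel. As in Skyformer, the query–key matrix is the off-diagonal block. It is applied by giving the query rows zero values.

**Lemma 1.**

(a) $\bar P$ is symmetric, PSD and doubly stochastic. In particular, $\|\bar P\|=1$.

(b) For $i\ne j$, we have $\bar P_{ij}\le\frac12e^{-\|x_i-x_j\|^2/8}$.

(c) Suppose that the $2n$ tokens have norm at most $B$, and add $m$ tokens at the origin. For the original tokens,
$$
1-2ne^{2B^2}/m\ \le\ m\bar P_{ij}\,e^{-\langle x_i,x_j\rangle}\ \le\ 1 .
$$

*Proof.* Equation (2) is a Gram matrix, and summing it over $j$ gives $\int\varphi_i=1$. For (b), bound the denominator below by $2\sqrt{\varphi_i\varphi_j}$ and integrate.

For (c), let $\psi_i(z)=e^{\langle z,x_i\rangle-\|x_i\|^2/2}$ with $z\sim N(0,I)$. Then $m\bar P_{ij}=\mathbb E[\psi_i\psi_j/(1+\sum_{l\le2n}\psi_l/m)]$. Now use $1-t\le1/(1+t)\le1$, together with
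$$
\mathbb E\psi_i\psi_j=e^{\langle x_i,x_j\rangle},\qquad
\mathbb E\psi_i\psi_j\psi_l=e^{\langle x_i,x_j\rangle+\langle x_i+x_j,x_l\rangle}.\qquad\square
$$

Part (c) recovers the usual softmax scores with $n^{1+o(1)}$ tokens when $B^2=o(\log n)$. Parts (a) and (b) show that the model also performs retrieval. If well-separated keys are matched by equal queries, the off-diagonal block approaches half of a permutation matrix.

**Theorem 1 (Stability).** If every row of $V$ has norm at most $B$, then for all $X,X',V'$ with the same number of rows as $V$,
$$
\|\bar P(X)V-\bar P(X')V'\|_F\le2B\|X-X'\|_F+\|V-V'\|_F .
$$

The proof is in Appendix D.

### 4.2 A forest of landmarks

Fix $\sigma>0$, and put $\beta=\sigma^2$ and $\alpha=\min(1,\beta)$. Divide all tokens by $\sigma$. The noise is now standard Gaussian, and the weight of a token $x$ in (1) is $w_x(z)=e^{-\beta\|z-x\|^2/2}$.

**Parameters.** Set
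$$
\tau=\frac{\varepsilon}{40},\quad b=\log\frac{\log n}{\tau},\quad
\eta=\frac12\sqrt{\frac b{\log n}},\quad
\Lambda=\Big(\frac n\tau\Big)^{1/\alpha},\quad \Gamma=\tau^{-2/\alpha},
$$
$$
R=\sqrt{8\log\Lambda},\quad d=\lceil10\log n\rceil,\quad
a=R\sqrt{20\log n},\quad D=12ad .
$$
Let $s_0=0$ and $s_\ell=(1+\eta)^{\ell-L}$ for $1\le\ell\le L$, where $L$ is the least integer giving $s_1\le\eta/D^2$. The increments $h_\ell=s_\ell-s_{\ell-1}$ sum to one. Let $f_{x,\ell}$ be the density of $N(h_\ell x,h_\ell I)$, and define
$$
M_\ell=10(\log n)\,e^{R\sqrt{2bh_\ell}}\,\Gamma^{h_\ell},\qquad
H_\ell=M_\ell\Lambda^{h_\ell},
$$
$$
\pi_\ell(u)=\min\{1,(M_\ell/u)^\alpha\}\,\mathbf 1[u\le H_\ell].
$$

**The forest.** Draw a standard Gaussian matrix $G\in\mathbb R^{d\times p}$ and a uniformly shifted grid of side $2ad$ in $\mathbb R^d$. The grid cells are the roots. Every node of depth less than $L$ has an independent Poisson process, whose points $(g,t)$ are its children. A leaf reached through $g_1,\dots,g_L$ represents the landmark $z=\sum_\ell g_\ell$. It stores a scalar and a vector, both initially zero.

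**Inserting $(k,v)$.** Start at every root that meets $Gk+[-a,a]^d$. From a visited node of depth $\ell-1$, enter each child independently with probability $\pi_\ell(t/f_{k,\ell}(g))$. On reaching a leaf $z$, add
$$
\frac{w_k(z)}{\rho}\,(1,v)
$$
to its contents, where $\rho$ is the product of the entry probabilities along the path.

**Answering $q$.** Start at the root containing $Gq$. At step $\ell$, enter the lowest child relative to $f_{q,\ell}$. If the final leaf $z$ stores $(Z_0,S_0)$, return
$$
\hat o=\frac{S_0}{\theta w_q(z)+Z_0},
$$
with $0/0=0$. This vector lies in the unit ball.

The final answer is the average over $J=\lceil100\varepsilon^{-2}\log n\rceil$ independent forests. A query reads one landmark per forest, however many landmarks the input occupies.

### 4.3 Error analysis

**Theorem 2 (Main theorem).** Let $\sigma>0$, $\alpha=\min(1,\sigma^2)$ and $1/n\le\varepsilon\le1/2$. There is a randomized data structure with the following guarantees for every fixed interleaved sequence of at most $n$ insertions and $n$ queries in $\mathbb R^p$, with values in the unit ball.

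- Each insertion takes expected time $p\,\Xi\,n^{1/\alpha-1}$.
- Each query takes expected time $p\,\Xi$.
- With probability at least $1-n^{-2}$, every answer is within $\varepsilon$ of $\mathrm{Att}_\sigma(q)$, evaluated on the keys inserted so far.

The constant in $\Xi$ depends only on $\alpha$. In particular, for all $\sigma\ge1$ and $\varepsilon=n^{-o(1)}$, the expected total time and memory are $p\,n^{1+o(1)}$.

Alternating insertions and queries gives causal attention. The proof is in Appendix B. It shows that all but a negligible weight of keys reach the query's leaf with probability at least
$$
\min\big\{1,\ \tau^{-2}w_k(z)/w_q(z)\big\}.
$$
Since the denominator of (1) is at least $w_q(z)$, this sampling rate gives small relative variance.

**Corollary 1.** Let $p$ and $1/\varepsilon$ be $n^{o(1)}$. For arbitrary $X$, each of the following can be computed in expected time $n^{1+o(1)}$, with success probability at least $1-1/n$.

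(a) For any $V\in\mathbb R^{2n\times p}$, a matrix $\tilde O$ with $\|\tilde O-\bar PV\|\le\varepsilon\|\bar P\|\,\|V\|$.

(b) For $Y,V\in\mathbb R^{2n\times p}$ with rows in the unit ball, every gradient $\nabla_{x_i}\langle Y,\bar PV\rangle$ to Euclidean error $\varepsilon$.

The proof is in Appendix D.

### 4.4 Workaround in implementation

Each node has infinitely many children, so we generate only part of its Poisson process. When a token $y$ is the first to visit a node of depth $\ell-1$, we list the children of height at most $W$ relative to $f_{y,\ell}$. This takes a Poisson$(W)$ number of Gaussian samples, each with a uniform height. Every visitor to the node then scans this list. A query that meets an empty list returns zero.

**Lemma 2.** For a suitable $W=\Xi$, this implementation can be coupled with the ideal forest so that they agree on all operations with probability at least $1-n^{-7}$. Under the coupling, each key always visits a subset of the nodes that it visits in the ideal forest.

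The reason is that tokens sharing a node are close at the scale of the next increment. The proof is in Appendix C.

## 5 Lower bounds

**The role of noise.** We compare the forest with the following class of methods.

**Definition 1.** An *oblivious averaging table* has countably many cells and a random seed. After seeing all keys, it fills at most $S$ cells in expectation. Each filled cell holds a convex combination of the values, with weights depending only on the keys and the seed.

A query reads at most $T$ cells, whose addresses depend only on the query and the seed. It returns a nonnegative combination of their contents, with coefficients summing to at most one. These coefficients may depend on the query, the keys and the seed. The table is *accurate* if, on every input with at most $n$ keys and values in the unit ball, its error is at most $1/4$ with probability at least $2/3$.

The ideal forests form such a table, with $T=O(\log n)$ and $S=n^{\max(1,\sigma^{-2})+o(1)}$.

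**Theorem 3.** Fix $\sigma>0$ and let $p=\lceil\log^4n\rceil$. Every accurate oblivious averaging table for $\mathrm{Att}_\sigma$ with $T=n^{o(1)}$ satisfies
$$
S\ge n^{\max(1,\sigma^{-2})-o(1)}.
$$
For $\sigma=0$, no polynomial bound on $S$ is possible.

The proof is in Appendix E.

**The role of symmetrization.** Noise alone does not suffice. Suppose that $\theta=0$ were allowed for arbitrary queries. Take vectors $x_i,y_j\in\{\pm1\}^p$ with $p=\lceil\log^2n\rceil$, and set $q_i=nx_i$, $k_j=ny_j$ and $v_j=y_j/\sqrt p$.

Unequal noiseless logits differ by at least $2n^2$. The noise $\sigma\xi$ changes a difference by at most $2\sigma n\sqrt p\,\|\xi\|$. For fixed $\sigma$, it follows that
$$
\sqrt p\,\langle x_i,\mathrm{Att}_\sigma(q_i)\rangle=\max_j\langle x_i,y_j\rangle+o(1).
$$
Error $1/(4p)$ would therefore solve bichromatic Hamming closest pair. Under SETH, that problem needs $n^{2-o(1)}$ time in dimension $\omega(\log n)$ (Alman and Williams, 2015).

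**Limitations.** Model (1) differs from noiseless attention: at distance $r$, the logit gap $r^2/2$ receives noise of standard deviation $\sigma r$. We do not obtain an almost-linear algorithm for Skyformer's original matrix. Theorem 3 does not cover signed combinations or key-dependent read addresses.

Theorem 2 assumes that the tokens are independent of the forest. This covers a deep network on a given sequence, with fresh forests in each layer, but not outputs fed back into the same forest. Theorem 1 concerns the unmasked symmetrized model. Finally, $\Xi$ may be large at practical lengths, and we report no experiments.

## 6 Conclusions and future work

With symmetrization and one bandwidth of query noise, attention is uniformly Lipschitz and computable in almost-linear time, whatever queries and keys training produces. For oblivious averaging tables, every smaller fixed noise level forces a polynomial loss. It remains open whether $\Xi$ can be made polylogarithmic, whether the guarantee extends to adaptively generated tokens, and how the smoothed model performs when trained.

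## A Useful facts

**(F1)** We have $\int\min(f_{x,\ell},f_{y,\ell})\le\int\sqrt{f_{x,\ell}f_{y,\ell}}=e^{-h_\ell\|x-y\|^2/8}$. Under $f_{x,\ell}$, the variable $\log(f_{x,\ell}/f_{y,\ell})$ has law $N(v/2,v)$, where $v=h_\ell\|x-y\|^2$.

**(F2)** If $\xi\sim N(0,I)$ and $F$ is any square-integrable scalar on the same probability space, then $\|\mathbb E\,\xi F\|^2\le\mathbb EF^2$. This is Bessel's inequality.

**(F3)** (Nelson, 1973.) Let $X,Y$ be standard Gaussian vectors with correlation $\rho$. If $1<u\le w$ and $u-1=\rho^2(w-1)$, then every measurable set $A$ satisfies
$$
\big\|\Pr(X\in A\mid Y)\big\|_{L^w}\le\Pr(X\in A)^{1/u}.
$$

We also record the sizes of the parameters. We have $\frac12(\log n)^{-1/2}\le\eta\le1$, $R=O(\sqrt{\log n})$ and $D=O(\log^2n)$. Therefore
$$
L=O(\sqrt{\log n}\,\log\log n)\le\log n .
$$
For $\ell\ge2$ we have $h_\ell=\eta s_{\ell-1}$. Thus all $h_\ell\le\eta$, and a geometric sum gives $\sum_\ell\sqrt{h_\ell}=O(\eta^{-1/2})$. Consequently,
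$$
\log\prod_\ell M_\ell
=O\big(L\log\log n+R\sqrt{b/\eta}+b\big)
=O\big(b^{1/4}\log^{3/4}n\big). \tag{3}
$$
In particular, $\prod_\ell M_\ell=\Xi$ and $\prod_\ell H_\ell=n^{O(1)}$.

Finally, an interval of length $2a$ crosses a grid boundary with probability $1/d$. A key therefore starts at $(1+1/d)^d\le e$ roots in expectation.

## B Proof of Theorem 2

We first analyze one ideal forest and one query $q$, in the rescaled coordinates of Section 4.2.

**The query path.** Let $(g_\ell,t_\ell)$ be the chosen children, and put $E_\ell=t_\ell/f_{q,\ell}(g_\ell)$. By (P1), we have $g_\ell\sim f_{q,\ell}$ and $E_\ell\sim\mathrm{Exp}(1)$. These variables are independent of one another, of $G$ and of the grid. Thus $z=\sum_\ell g_\ell\sim N(q,I)$.

For each inserted key, put
$$
\delta_j=k_j-q,\qquad
\Delta_j=\langle z-q,\delta_j\rangle-\tfrac12\|\delta_j\|^2,\qquad
r_j=\frac{w_{k_j}(z)}{w_q(z)}=e^{\beta\Delta_j}.
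$$
Then $o(z)=\sum_jr_jv_j/Z$, where $Z=\theta+\sum_jr_j\ge1$. Expanding the Gaussian densities gives
$$
\log\frac{f_{k_j,\ell}(g_\ell)}{f_{q,\ell}(g_\ell)}
=h_\ell\Delta_j+\langle g_\ell-h_\ell z,\delta_j\rangle. \tag{4}
$$
The vectors $g_\ell-h_\ell z$ are centered and jointly Gaussian with $z$, and each is uncorrelated with $z$. They are therefore jointly independent of $z$. The covariance of the $\ell$-th vector is $h_\ell(1-h_\ell)I$.

**Regular keys.** Call key $j$ *regular* if the following hold.

1. $\|\delta_j\|\le R$.
2. $\Delta_j\ge-\log\Lambda$.
3. The key starts at the query's root, and for every $\ell$ we have $E_\ell\le10\log n$ and $\langle g_\ell-h_\ell z,\delta_j\rangle\ge-R\sqrt{2bh_\ell}$.

A key violating condition 1 satisfies
$$
\mathbb E\frac{r_j}Z\le\mathbb E\min(1,e^{\beta\Delta_j})
\le\mathbb Ee^{\alpha\Delta_j/2}
\le e^{-\alpha\|\delta_j\|^2/8}\le\frac\tau n .
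$$
A key violating condition 2 has $r_j\le\Lambda^{-\beta}\le\tau/n$.

For a key satisfying condition 1, Gaussian and exponential tail bounds show that condition 3 fails with probability at most
$$
2dn^{-10}+Ln^{-10}+Le^{-b}\le2\tau .
$$
This failure event is independent of $z$, and hence of $r_j/Z$. Since $\sum_jr_j/Z\le1$, the three bounds give
$$
\mathbb E\sum_{j\text{ irregular}}\frac{r_j}Z\le4\tau. \tag{5}
$$

**Arrival probabilities.** Condition on the forest, leaving only the keys' coins random. Let $\rho_j$ be the probability that key $j$ reaches the query's leaf. If the key is regular, (4) bounds its heights along that path by
$$
\frac{t_\ell}{f_{k_j,\ell}(g_\ell)}
\le M_\ell(\Gamma e^{\Delta_j})^{-h_\ell}\le H_\ell .
$$
As $\sum_\ell h_\ell=1$, we obtain
$$
\rho_j\ge\prod_\ell\min(1,\Gamma e^{\Delta_j})^{\alpha h_\ell}
=\min(1,\Gamma e^{\Delta_j})^\alpha. \tag{6}
$$

Let $\hat r_j=r_j/\rho_j$ if the key arrives, and let $\hat r_j=0$ otherwise. These variables are conditionally independent. Their means are at most $r_j$, with equality for regular keys.

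For a regular key with $\rho_j=1$, the variance is zero. For a regular key with $\rho_j<1$, inequality (6) forces $\Gamma e^{\Delta_j}<1$, so $\Delta_j<0$. Since $\beta\ge\alpha$,
$$
\operatorname{Var}\hat r_j\le\frac{r_j^2}{\rho_j}
\le r_j\,\Gamma^{-\alpha}e^{(\beta-\alpha)\Delta_j}\le\tau^2r_j .
$$

For fixed vectors $u_j$ in the unit ball, it follows that
$$
\mathbb E\Big[\Big\|\sum_j(\hat r_j-r_j)u_j\Big\|\ \Big|\ \text{forest}\Big]
\le\tau\sqrt Z+2\sum_{j\text{ irregular}}r_j .
$$
After division by $Z\ge1$, the unconditional expectation is at most $9\tau$, by (5).

The output satisfies the identity
$$
\hat o-o(z)=\frac{\sum_j(\hat r_j-r_j)v_j}{Z}
-\hat o\,\frac{\sum_j(\hat r_j-r_j)}{Z},
$$
which also holds in the case $0/0$. Apply the preceding bound with $u_j=v_j$ and with $u_j=1$, and use $\|\hat o\|\le1$. This gives
$$
\mathbb E\|\hat o-o(z)\|\le18\tau. \tag{7}
$$

**Averaging.** By (7) and Lemma 2, one implemented forest has bias at most $18\tau+2n^{-7}\le\varepsilon/2$. The average of $J$ independent outputs has expected distance at most $J^{-1/2}\le\varepsilon/4$ from its mean. By the bounded-differences inequality, this distance exceeds $\varepsilon/2$ with probability at most $e^{-J\varepsilon^2/32}\le n^{-3}$. A union bound over the queries proves the error guarantee.

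**Running time.** By (P2), the expected number of children that a key enters from a node of depth $\ell-1$ is
$$
\int_0^\infty\pi_\ell(u)\,du
=M_\ell\Big(1+\int_1^{\Lambda^{h_\ell}}v^{-\alpha}dv\Big)
\le M_\ell\,\Lambda^{(1-\alpha)h_\ell}(1+\log\Lambda).
$$
Different nodes have independent processes, so these expectations multiply. By (3), the expected number of nodes visited by a key is at most
$$
e(L+1)\,\Lambda^{1-\alpha}(1+\log\Lambda)^L\prod_\ell M_\ell
=\Xi\,n^{1/\alpha-1}.
$$
A query visits at most $L+1$ nodes.

The length of a node's list is Poisson$(W)$, independently of which tokens visit that node. Each visit therefore costs $O(pW)$ in expectation. Projecting a token costs $O(pd)$, and the roots are kept in a search tree. These costs, and the factor $J$, are absorbed into $p\,\Xi$. $\square$

## C Proof of Lemma 2

The first visitor to a node is determined by randomness above that node. It is independent of the node's own Poisson process. We may therefore obtain each list by restricting the ideal process, and use the same entry coins in both versions. This proves the subset assertion.

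Say that a token $x$ *can reach* a node if its root meets $Gx+[-a,a]^d$ and every step on its path satisfies $t_i\le H_if_{x,i}(g_i)$. In the ideal forest, keys visit only nodes that they can reach. By (P1), the same holds for all queries, except with probability $Ln^{-9}$.

**Tokens that can reach a common node are close.** If $x$ and $y$ can reach a common root, then $\|G(x-y)\|_\infty\le4ad$. When $\|x-y\|>D$, this has probability at most
$$
\Big(\frac{8ad}{\sqrt{2\pi}D}\Big)^d\le e^{-d}\le n^{-10}.
$$
For $\ell\ge1$, (P2) and (F1) bound the expected number of depth-$\ell$ nodes that both can reach by
$$
e\prod_{i\le\ell}\Big(H_i\int\min(f_{x,i},f_{y,i})\Big)
\le n^{O(1)}e^{-s_\ell\|x-y\|^2/8}.
$$
Recall that $h_1D^2\le\eta$, and that $h_{\ell+1}=\eta s_\ell$ for $\ell\ge1$. Take a union bound over pairs and depths. For a large constant $C_1$, with probability $1-O(n^{-8})$, any two tokens that can reach a common node of depth $\ell-1$ satisfy
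$$
h_\ell\|x-y\|^2\le C_1\eta\log n. \tag{8}
$$

**Close tokens can share a list.** Fix $x,y,\ell$ satisfying (8). By (F1), a sample $g\sim f_{x,\ell}$ violates
$$
f_{x,\ell}(g)\le e^{C_2\sqrt\eta\log n}f_{y,\ell}(g) \tag{9}
$$
with probability at most $n^{-(C_2-C_1/2)^2/(2C_1)}$, provided that $C_2>C_1/2$. By (P2), the expected number of depth-$\ell$ nodes that $x$ can reach and whose last step violates (9) is at most $e\prod_iH_i=n^{O(1)}$ times this probability. For large $C_2$, no such node exists for any of these triples, except with probability $n^{-8}$.

Set $W=e^{C_2\sqrt\eta\log n}\max_\ell H_\ell$. Since $h_\ell\le\eta$, we have $\log W=O(\sqrt\eta\log n)$, so $W=\Xi$.

Suppose that all the above events hold, and that $x$ visits a node first visited by $y$. Every child that $x$ would enter in the ideal forest satisfies
$$
t\le H_\ell f_{x,\ell}(g)\le Wf_{y,\ell}(g).
$$
It is therefore on the list. By induction over the visits, the two versions agree. The total failure probability is at most $n^{-7}$. $\square$

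## D Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Fix a matrix $Y$ with rows $y_i$. Put
$$
\varphi=\sum_i\varphi_i,\qquad
\bar v=\frac{\sum_i\varphi_iv_i}\varphi,\qquad
\bar y=\frac{\sum_i\varphi_iy_i}\varphi .
$$
Then $\langle Y,\bar PV\rangle=\int\varphi\,\langle\bar y,\bar v\rangle$. Differentiation gives
$$
\nabla_{x_i}\langle Y,\bar PV\rangle
=\mathbb E_{z\sim\varphi_i}\big[(z-x_i)F_i(z)\big],\qquad
F_i=\langle y_i,\bar v\rangle+\langle\bar y,v_i-\bar v\rangle. \tag{10}
$$
Differentiating under the integral is valid because $F_i$ is bounded uniformly in $X$ and $z$.

The first term of $F_i$ satisfies $\sum_i\int\varphi_i\langle y_i,\bar v\rangle^2\le B^2\|Y\|_F^2$. For the second term, use $\sum_i\varphi_i\|v_i-\bar v\|^2\le B^2\varphi$ and then Jensen's inequality:
$$
\sum_i\int\varphi_i\langle\bar y,v_i-\bar v\rangle^2
\le B^2\int\varphi\|\bar y\|^2\le B^2\|Y\|_F^2 .
$$
By (F2) and the triangle inequality, $\|\nabla_X\langle Y,\bar PV\rangle\|_F\le2B\|Y\|_F$. Hence $X\mapsto\bar P(X)V$ is $2B$-Lipschitz. The dependence on $V$ follows from $\|\bar P\|=1$. $\square$

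**Corollary 1(a).** Normalize $\|V\|_F=1$. Discard rows of norm below $n^{-2}$, at a cost of $O(n^{-3/2})$ in Frobenius norm. Split the remaining rows into $O(\log n)$ dyadic classes by norm.

Let $V_*$ retain one class, consisting of $m$ rows with norms in $(B/2,B]$. Let $o_i$ be the rows of $\bar PV_*$. Double stochasticity gives $\sum_i\|o_i\|\le mB$. Use Theorem 2 to estimate each $o_i$ within $\gamma B$, and replace estimates of norm at most $2\gamma B$ by zero.

The resulting error $e_i$ is at most both $3\gamma B$ and $\|o_i\|$. Therefore
$$
\sum_ie_i^2\le3\gamma mB^2\le12\gamma\|V_*\|_F^2 .
$$
Summing over the classes gives Frobenius error $O(\sqrt{\gamma\log n})\|V\|_F$. Since $\|V\|_F\le\sqrt p\,\|V\|$, it suffices to take $\gamma=c\varepsilon^2/(p\log n)=n^{-o(1)}$ for a small constant $c$. $\square$

**Corollary 1(b).** Store the values $(y_j,v_j)/\sqrt2$. A query at $x_i$ to an ideal forest returns $z\sim\varphi_i$, together with estimates of $\bar y(z)$ and $\bar v(z)$ in the unit ball. Substitute them into (10) to obtain $\hat F_i$.

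We have $|\hat F_i|,|F_i|\le3$, and (7) gives $\mathbb E|\hat F_i-F_i|=O(\tau)$. By (F2), the estimator $(z-x_i)\hat F_i$ has bias $O(\sqrt\tau)$. Each of its coordinates is dominated in absolute value by three times that of a standard Gaussian.

Choose $\tau=c\varepsilon^2$ and average over $O(p\varepsilon^{-2}\log n)$ forests. Sub-Gaussian concentration, Lemma 2 and a union bound complete the proof. $\square$

## E Proof of Theorem 3

We take $\theta=1$ and use the original coordinates of (1). A *cluster* is a group of identical keys. A filled cell *serves* a cluster if it gives that cluster weight greater than $1/2$. Each cell serves at most one cluster.

Suppose that a query gives some cluster attention greater than $3/4$. Give that cluster a common unit value, and give all other keys value zero. An accurate answer requires reading a cell that serves the cluster. The table's weights and addresses do not depend on the values, so this event has probability at least $2/3$ for the given keys and query.

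First take $\lfloor n/9\rfloor$ widely separated clusters of nine keys each. A query at a cluster gives it attention arbitrarily close to $9/10$. Hence $S=\Omega(n)$.

Now fix $s>0$ with $s\ge\sigma$. We show that $S\ge n^{1/s^2-o(1)}$. Taking $s=\sigma$, or letting $s\to0$ when $\sigma=0$, will prove the theorem.

**The instance.** Fix a small constant $\rho>0$. For a large parameter $A$, set
$$
r=\frac{\rho A}{s^2},\qquad
N=\Big\lfloor e^{(1-\rho)\rho^2A^2/(2s^2)}\Big\rfloor,\qquad
m=\Big\lceil e^{(1+\rho)(A+r)^2/2}\Big\rceil .
$$
Choose $A=\Theta(\sqrt{\log n})$ so that $n^{1-o(1)}\le Nm\le n$.

Draw independent standard Gaussian vectors $Y_1,\dots,Y_N$, and place $m$ keys at each $y_j=rY_j/\sqrt p$. Choose $I$ uniformly from $[N]$. Let $X$ be standard Gaussian with correlation $\rho$ to $Y_I$, and let $q=AX/\sqrt p$.

Since $p=\lceil\log^4n\rceil$, Gaussian concentration shows that, with probability $1-o(1)$, the following hold simultaneously up to additive $o(1)$:
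$$
\|q\|^2=A^2,\quad\|y_j\|^2=r^2,\quad
\langle q,y_I\rangle=\rho Ar,\quad\langle q,y_j\rangle=0\ \ (j\ne I).
$$

Write $z=q+\sigma\xi$. With probability $1-o(1)$ over $\xi$, cluster $I$ dominates the query's own term:
$$
\log\frac{m\,\kappa(z,y_I)}{\kappa(z,q)}
=\log m-\tfrac12\|y_I-q\|^2+\sigma\langle\xi,y_I-q\rangle
\ge\tfrac12\rho A^2-o(A^2).
$$
It also dominates the other clusters. Indeed, $\mathbb E_\xi\sum_je^{\sigma\langle\xi,y_j\rangle}\le Ne^{s^2r^2/2+o(1)}$. Markov's inequality and a Gaussian tail bound for $\langle\xi,y_I\rangle$ give, with probability $1-o(1)$,
$$
\sum_{j\ne I}\frac{\kappa(z,y_j)}{\kappa(z,y_I)}
\le Ne^{s^2r^2/2-\rho Ar+o(A^2)}
\le e^{-\rho^3A^2/(2s^2)+o(A^2)} .
$$
Thus cluster $I$ receives attention $1-o(1)$. With probability at least $1/2$ over the instance and the seed, the query must read a cell serving $I$.

**The counting argument.** Fix the seed. For a cell $c$, let $\mathcal A_c$ be the set of vectors $X$ whose queries read $c$, and let $\mu_c$ be its Gaussian measure. Let $\nu_c$ be the probability that $c$ is filled. Then $\sum_c\mu_c\le T$, and $\sum_c\nu_c$ has mean at most $S$ over the seed.

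Put $F_c(y)=\Pr(X\in\mathcal A_c\mid Y_I=y)$, $w=1+\rho$ and $u=1+\rho^3$. Since a cell serves at most one cluster, the probability of reading a cell that serves $I$ is at most
$$
\begin{aligned}
\frac1N\sum_c\mathbb E\Big[\mathbf 1[c\text{ filled}]\max_jF_c(Y_j)\Big]
&\le\frac1N\sum_c\nu_c^{1-1/w}\big(N\,\mathbb EF_c(Y_1)^w\big)^{1/w}\\
&\le N^{1/w-1}\sum_c\nu_c^{1-1/u}\mu_c^{1/u}\\
&\le N^{1/w-1}\Big(\sum_c\nu_c\Big)^{1-1/u}T^{1/u}.
\end{aligned}
$$
The first and third steps are Hölder's inequality. The second uses (F3), $\nu_c\le1$ and $u\le w$.

Averaging over the seed and applying Jensen's inequality yields
$$
\tfrac12\le N^{1/w-1}S^{1-1/u}T^{1/u}.
$$
Since $T=n^{o(1)}$, we obtain $\log S\ge\log N/(\rho^2(1+\rho))-o(\log n)$. Substituting the values of $N$ and $m$ gives
$$
\liminf_{n\to\infty}\frac{\log S}{\log n}
\ge\frac1{s^2}\cdot
\frac{(1-\rho)/(1+\rho)}{(1-\rho)\rho^2/s^2+(1+\rho)(1+\rho/s^2)^2}.
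$$
The right-hand side tends to $1/s^2$ as $\rho\to0$. $\square$
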